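# The Price of Monotone Beliefs in Collusion-Free Machine Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic teaching model of Ferri, Hernández-Orallo and Telle, a learner is *monotone* if examples consistent with a concept never lower its posterior. This property was proposed as a probabilistic counterpart of collusion-freeness. We determine when the two can be combined at no cost. Suppose that consistent evidence may remove at most a fraction $\eta$ of any posterior, and that the target must remain the learner's guess, with posterior at least $\theta$, on every consistent extension of its witness. If $\theta\le\eta$, every finite class can be taught with exactly its non-clashing teaching dimension. For fixed $\eta<\theta<1$ and classes of at most $n$ concepts, the number of examples grows in the worst case by a factor $\Theta(\log n)$ for positive examples, and by a factor between $\Omega(\log n/\log\log n)$ and $\log n$ for labelled examples. We also give explicit classes that are taught without collusion by one example, but on which every monotone learner gives the average target a posterior of at most $n^{-1/2+\varepsilon}$ unless $\Omega_\varepsilon(\log n)$ positive examples are used.

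## 1. Introduction

Can a learner become confident about a concept without ever losing belief in another concept that still fits the data? In machine teaching, a teacher $T$ maps each concept $c$ of a class $C$ to a witness, a set of examples consistent with $c$, and a learner $L$ must recover $c$ from it. Goldman and Mathias [7] call the pair collusion-free (GM-collusion-free) if the learner keeps its guess when further consistent examples are added. The least number of examples under this condition is the non-clashing teaching dimension $NCTD$ [10].

Ferri, Hernández-Orallo and Telle [4] let teacher and learner share a joint distribution $p(c,w)$ on concepts and witnesses, with the learner maximising the posterior. They call $p$ *monotone* if $p(c|w')\le p(c|w)$ whenever $w'\subseteq w$ and $c$ is consistent with $w$. Their Propositions 1 and 2 show that uniform likelihoods give learners that are both GM-collusion-free and monotone. These learners follow a fixed preference among the concepts, and so need the preference-based teaching dimension $PBTD$ [6]. Their Proposition 6 matches the smaller non-clashing dimension by Witness Sampling Composition (WSC), with no guarantee of monotonicity. We ask how far these results can be combined.

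A small example shows the difficulty. The concepts $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ are taught without collusion by the examples $1$, $2$ and $3$, respectively. One of the concepts has prior at least $1/3$, and it is consistent with the example that teaches another one. A monotone learner therefore gives that other concept a posterior of at most $2/3$. Here a second example solves the problem. We show that in general logarithmically many are needed, even for a posterior of $0.01$.

We allow the learner a *slack* $\eta$, the fraction of a posterior that consistent evidence may remove. We require a *confidence* $\theta$, the posterior that the target keeps on all consistent extensions of its witness. The resulting GM-collusion-free teaching dimension is $MTD_{\eta,\theta}$. A superscript $+$ denotes positive examples, and no superscript denotes labelled examples. Throughout, $C$ is finite, $n=|C|\ge2$, $\eta,\theta\in[0,1)$, and logarithms are binary.

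Our contributions are the following:

- For $\theta\le\eta$, the dimension $MTD_{\eta,\theta}$ equals $NCTD$, for positive and for labelled examples (Proposition 1).
- For every fixed $\theta>\eta$, there are explicit classes with $NCTD^+=1$ and $MTD^+_{\eta,\theta}=\Omega(\log n)$ (Theorem 7). This ratio is the largest possible, up to a constant (Proposition 2).
- For every $\varepsilon>0$, there are such classes on which monotone learners give the average target a posterior of at most $n^{-1/2+\varepsilon}$, unless the teacher uses $\Omega_\varepsilon(\log n)$ positive examples (Theorem 8).
- For labelled examples and fixed $\theta>\eta$, there are classes with $NCTD=1$ and $MTD_{\eta,\theta}=\Omega(\log n/\log\log n)$ (Theorem 9).
- For every fixed $\theta$, there are classes with $MTD_{0,\theta}=1$ and $PBTD=\Omega(\log n/\log\log n)$ (Theorem 10). Thus lower bounds for preference-based teaching do not carry over to monotone learners.

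$$\boxed{\begin{array}{ll}\theta\le\eta: & NCTD^+ = MTD^+_{\eta,\theta}<PBTD^+\\[2pt] \theta>\eta: & NCTD^+<MTD^+_{\eta,\theta}<PBTD^+\end{array}}$$

Figure 1: The two regimes. Here $<$ means $\le$ on every class, with unbounded ratio. The same relations hold for labelled examples.

## 2. Monotonicity and Collusion in MT

The closest earlier lower bound is due to Simon [12]. He showed that the class of a random tournament has $NCTD=1$ and recursive teaching dimension $\log n-O(\log\log n)$. For finite classes the latter equals $PBTD$ [6], so his bound applies to learners with a preference order. Theorem 9 extends it, losing a factor $O(\log\log n)$, to all learners whose confidence exceeds their slack by a constant.

Simon and Telle [13] developed the sampling models of [4] and characterised several of their dimensions by matchings. The monotonicity they study concerns enlarging the class or the domain, and is a different property. Mansouri et al. [11] gave a teaching model bounded by the VC dimension, while recent preprints [15, 16] report that $NCTD$ can be quadratic in it. Proposition 3 shows that monotone posteriors alone, without the GM condition, allow the VC bound. We know of no earlier study of the number of examples that general monotone posteriors require.

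Monotonicity is known in choice theory as *regularity* [3], and in cost sharing as *cross-monotonicity*. The averaging in Lemma 4 is in the spirit of the lower bounds of Immorlica, Mahdian and Mirrokni [8]. Lexicographic products are a standard way to amplify a gap, see e.g. [2], and a count of examples level by level also appears in [16].

We now fix notation. Concepts are distinct subsets of a finite ground set $X$, witnesses are subsets of $X$, and $c\models w$ means $w\subseteq c$. Labelled examples are the special case in which $X$ is replaced by $X\times\{0,1\}$ and each concept by its set of correctly labelled examples.

Let $V(w)=\{c\in C:c\models w\}$. For nonempty $M\subseteq C$, let $w(M)=\bigcap_{c\in M}c$. Then

$$M\subseteq M'\Rightarrow w(M')\subseteq w(M),\qquad M\subseteq V(w)\Rightarrow w\subseteq w(M).\tag{1}$$

We call $M$ *closed* if $V(w(M))=M$.

A teacher satisfies $c\models T(c)$ for all $c$, and its *order* is $\max_c|T(c)|$. Two distinct concepts *clash* if each is consistent with the witness of the other. $NCTD^+(C)$ is the least order of a teacher with no clash. $PBTD^+(C)$ is the least order of a teacher for which some linear order on $C$ makes every $c$ the first concept of $V(T(c))$.

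As in [4], a witness joint distribution has $p(c,w)>0$ exactly when $c\models w$, and $L(w)$ is the unique maximiser of $p(c|w)$, if there is one. We specify $p$ by giving a positive distribution $p(\cdot|w)$ on each nonempty $V(w)$. Any positive marginal on these witnesses completes it to a joint distribution. We write $p(M|w)=\sum_{c\in M}p(c|w)$.

## 3. Teaching with Monotone Distributions

**Definition 1.** *A distribution $p$ has* slack $\eta$ *if $p(c|w)\ge(1-\eta)\,p(c|w')$ whenever $w'\subseteq w$ and $c\models w$.*

Slack $0$ is exactly the monotonicity of [4].

**Definition 2.** *A teacher $T$ has* confidence $\theta$ *for $p$ if $L(w)=c$ and $p(c|w)\ge\theta$ whenever $T(c)\subseteq w$ and $c\models w$. Let $MTD^+_{\eta,\theta}(C)$ be the least order of a teacher that has confidence $\theta$ for some $p$ with slack $\eta$.*

Confidence $0$ is exactly GM-collusion-freeness. For monotone $p$, the condition on the posterior reduces to $p(c|T(c))\ge\theta$. We start with the range in which nothing is lost.

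**Proposition 1.** *$NCTD^+(C)\le MTD^+_{\eta,\theta}(C)$, with equality if $\theta\le\eta$.*

*Proof.* If $c$ and $c'$ clash, Definition 2 requires $L(T(c)\cup T(c'))$ to equal both. This proves the inequality.

Now let $T$ be non-clashing. Call $c$ the *favourite* of $w$ if $c\in V(w)\subseteq V(T(c))$. Two favourites of $w$ would clash, so there is at most one. Define $\delta$ by $1-\delta=(1-\eta)(1-1/n)$, so that $\eta<\delta<1$. If $w$ has no favourite, let $p(\cdot|w)$ be uniform on $V(w)$. Otherwise give mass $\delta$ to the favourite and spread $1-\delta$ uniformly on $V(w)$. If $T(c)\subseteq w$ and $c\models w$, then $c$ is the favourite of $w$. Hence $T$ has confidence $\eta$.

To check the slack, let $w'\subseteq w$ and $c\models w$. If $V(w)=V(w')$, the posteriors are equal. If $c$ is the favourite of $w'$, it is also the favourite of $w$, and its posterior does not fall. In the remaining case put $s=|V(w)|\le n-1$. Then $p(c|w')\le1/(s+1)$ and $p(c|w)\ge(1-\delta)/s$. The ratio is at least $(1-\delta)n/(n-1)=1-\eta$. $\square$

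**Proposition 2.** *$MTD^+_{\eta,\theta}(C)\le PBTD^+(C)\le NCTD^+(C)\lceil\log n\rceil$. For labelled examples, $MTD_{\eta,\theta}(C)\le PBTD(C)\le\log n$.*

*Proof.* Given a preference order, give the $i$-th concept weight $K^{-i}$, where $K>1$, and let $p(\cdot|w)$ be proportional to the weights on $V(w)$. This is monotone. The first concept of $V(w)$ is the learner's guess and has posterior at least $1-1/K$. A large $K$ gives the first inequality.

Let $T$ be non-clashing and let $B\subseteq C$ be nonempty. Since no pair clashes,
$$\sum_{c\in B}\big(|V(T(c))\cap B|-1\big)\le\binom{|B|}2 .$$
So some $c\in B$ has $1\le|V(T(c))\cap B|\le\lceil|B|/2\rceil$. Repeating this inside the surviving set, we find a union $w$ of at most $\lceil\log n\rceil$ witnesses of $T$ with $|V(w)\cap B|=1$. Assign $w$ to the surviving concept, place that concept last in $B$, and continue with the rest of $B$. Starting from $B=C$ gives the second inequality.

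With labelled examples, use instead the usual halving by the minority label at a point where the surviving concepts disagree. $\square$

For comparison, monotonicity is cheap when identification is the only other requirement. The rank argument below is the classical one of [5, 14].

**Proposition 3.** *If $C$ has VC dimension $d$, there are a monotone $p$ and a teacher using at most $d$ positive examples such that $L(T(c))=c$ for all $c$.*

*Proof.* Let $z_x(c)$ indicate whether $x\in c$. The monomials $\prod_{x\in w}z_x$ span all real functions on $C$. If $|w|>d$, some $u\subseteq w$ is not of the form $c\cap w$. Then $\prod_{x\in u}z_x\prod_{x\in w\setminus u}(1-z_x)$ vanishes on $C$, which expresses the monomial of $w$ by monomials of lower degree.

The consistency matrix between concepts and witnesses of size at most $d$ therefore has a nonsingular $n\times n$ submatrix. A nonzero term of its determinant gives a teacher $T$. The columns of the submatrix are distinct, so the sets $V(T(c))$ are distinct.

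Put $\delta=1/n^2$. If $V(w)=V(T(c))$, give mass $\delta$ to $c$ and spread $1-\delta$ uniformly on $V(w)$. For all other $w$ use the uniform distribution on $V(w)$. Then $L(T(c))=c$. When $V(w)$ shrinks strictly to size $s\le n-1$, the posterior of a surviving concept goes from at most $\delta+(1-\delta)/(s+1)$ to at least $(1-\delta)/s$. It does not fall, since $(1-\delta)/(n(n-1))\ge\delta$. $\square$

## 4. Lower Bounds for Positive Examples

We first find a small configuration that limits confidence. We then build a class in which every teacher of small order contains it.

For $g\ge2$, the *grid* $H_g$ is the directed graph on the pairs $(i,\alpha)\in[g]\times[g]$, where $i$ is the row and $\alpha$ the column. Its arcs are
$$(i,\alpha)\to(i',\alpha)\ \text{ for } i'>i,\qquad (i,\alpha)\to(i',\beta)\ \text{ for } i'<i,\ \beta\ne\alpha .$$
No two vertices are joined in both directions. Let $N[u]$ consist of $u$ and its out-neighbours.

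**Lemma 4.** *Let $p$ have slack $\eta$. Let $R$ and $B_u$, for $u\in H_g$, be pairwise disjoint sets of concepts, with each $B_u$ nonempty. Write $B_I=\bigcup_{u\in I}B_u$, and assume that $R\cup B_I$ is closed for every nonempty $I\subseteq H_g$. For $J\subseteq I$ put $\mu_I(J)=p(B_J\,|\,w(R\cup B_I))$. Then*
$$\sum_{u\in H_g}\mu_{N[u]}(u)\le\eta g^2+(2g-1)\max_I\mu_I(I).$$

*Proof.* Fix $u=(i,\alpha)$. Let $K_\alpha$ be column $\alpha$, and let $D_i$ be the union of rows $1,\dots,i-1$. Put $F=K_\alpha\cup D_i$ and $Z_u=K_\alpha\cap D_i$. By the definition of the arcs, $N[u]=F\setminus Z_u$.

By (1), passing from $F$ to a subset only adds examples to the witness. Each surviving concept therefore keeps at least a fraction $1-\eta$ of its posterior. Pass from $F$ to $N[u]$ and sum over the surviving concepts outside $B_u$. Since the sets are closed, we get
$$1-\mu_{N[u]}(u)\ge(1-\eta)\big(1-\mu_F(u)-\mu_F(Z_u)\big).$$
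Rearranging, and then passing from $F$ to $K_\alpha$ and from $F$ to $D_i$, gives
$$\mu_{N[u]}(u)\le\eta+(1-\eta)\mu_F(u)+(1-\eta)\mu_F(Z_u)\le\eta+\mu_{K_\alpha}(u)+\mu_{D_i}(Z_u).$$
The last term is absent for $i=1$.

Now sum over $u$. The middle terms give $\sum_{\alpha=1}^g\mu_{K_\alpha}(K_\alpha)$. As $u$ runs through row $i$, the sets $Z_u$ partition $D_i$, so the last terms give $\sum_{i=2}^g\mu_{D_i}(D_i)$. These are $2g-1$ terms of the form $\mu_I(I)$. $\square$

We say that a teacher *contains* $H_g$ if there are distinct concepts $c_u$, for $u\in H_g$, such that $c_v\models T(c_u)$ for every arc $u\to v$.

**Corollary 5.** *Suppose that every nonempty set of at most $g^2$ concepts is closed. If $T$ contains $H_g$ and has confidence $\theta$ for a distribution with slack $\eta$, then $\theta<\eta+2/g$.*

*Proof.* Take $R=\emptyset$ and $B_u=\{c_u\}$. By (1), the witness $w(B_{N[u]})$ contains $T(c_u)$, and it is consistent with $c_u$. Hence $\mu_{N[u]}(u)\ge\theta$ for all $u$. Lemma 4 gives $\theta g^2\le\eta g^2+2g-1$. $\square$

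We now define the class. Consider the strings of length $m$ over the vertices of $H_g$. For $a\ne c$, let the *level* $\operatorname{lev}(a,c)$ be the first position $j$ at which they differ. Write $a\to c$ if $a_j\to c_j$ at that position.

**Definition 3.** *The class $C_{g,m}$ has two ground elements $t_a,x_a$ for each string $a$. For each string $c$ it has the concept*
$$\{t_a: a=c\text{ or }a\to c\}\cup\{x_a:a\ne c\},$$
*which we also denote by $c$.*

There are $n=g^{2m}$ concepts. The teacher $c\mapsto\{t_c\}$ is non-clashing, so $NCTD^+(C_{g,m})=1$. Every nonempty set $M$ of concepts is closed, since $w(M)$ contains $x_a$ for all $a\notin M$.

Given any teacher $T$, let
$$S(c)=\{\operatorname{lev}(a,c): a\ne c,\text{ and } t_a\in T(c)\text{ or }x_a\in T(c)\}.$$
Clearly $|S(c)|\le|T(c)|$.

**Lemma 6.** *If $c\to c'$ and $\operatorname{lev}(c,c')\notin S(c)$, then $c'\models T(c)$.*

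*Proof.* Let $j=\operatorname{lev}(c,c')$. Since $j\notin S(c)$, we have $x_{c'}\notin T(c)$. So every $x_a\in T(c)$ belongs to $c'$. Also $t_c\in c'$.

Any other $t_a\in T(c)$ has $a\to c$ at some level $i\ne j$. If $i<j$, then $c'$ agrees with $c$ on the first $i$ positions, so $a\to c'$. If $i>j$, then $a$ agrees with $c$ on the first $j$ positions, and again $a\to c'$. In both cases $t_a\in c'$. $\square$

**Theorem 7.** *Let $\theta>\eta$, $g=\lceil2/(\theta-\eta)\rceil$ and $m\ge1$. Then $NCTD^+(C_{g,m})=1$ and*
$$MTD^+_{\eta,\theta}(C_{g,m})\ge m=\frac{\log n}{2\log g}.$$
*Hence, for fixed $\theta>\eta$, the largest ratio $MTD^+_{\eta,\theta}/NCTD^+$ over classes of at most $n$ concepts is $\Theta(\log n)$.*

*Proof.* Let $T$ have order less than $m$. For $j\in[m]$, call a prefix $\sigma$ of length $j-1$ *good* if, for each $u\in H_g$, some concept $c_u$ begins with $\sigma u$ and has $j\notin S(c_u)$.

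Suppose that no prefix is good. Then each prefix $\sigma$ of length $j-1$ has an extension $\sigma u$ such that $j\in S(c)$ for all $c$ beginning with $\sigma u$. Following these extensions from the empty prefix yields a concept with $S(c)=[m]$. This contradicts $|T(c)|<m$.

So a good prefix exists. Its concepts $c_u$ pairwise first differ at level $j$, and Lemma 6 gives $c_v\models T(c_u)$ for every arc $u\to v$. Thus $T$ contains $H_g$. Since $\theta\ge\eta+2/g$, Corollary 5 shows that $T$ cannot have confidence $\theta$ with slack $\eta$. The upper bound on the ratio is Proposition 2. $\square$

For monotone learners the losses at different levels multiply. This gives a much smaller posterior, even on average over the target and without the GM condition.

**Theorem 8.** *Let $p$ be monotone on $C_{g,m}$, and let $T$ use at most $k\le m$ positive examples per concept. Then*
$$\frac1n\sum_c p(c|T(c))\le\binom mk\left(\frac2g\right)^{m-k}.$$
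*In particular, if $0<\varepsilon<1/2$, $g=\lceil4^{1/\varepsilon}\rceil$ and $k\le\varepsilon m$, this average is at most $n^{-1/2+\varepsilon}$.*

*Proof.* Fix $S\subseteq[m]$ with $|S|=k$. For a prefix $\sigma$, let $C_\sigma$ be the set of concepts beginning with $\sigma$. Let $R_\sigma$ be the set of concepts $c'$ that first differ from $\sigma$ at a position $i\le|\sigma|$ with $i\notin S$ and $\sigma_i\to c'_i$. Put
$$f_S(\sigma)=p\big(C_\sigma\,|\,w(C_\sigma\cup R_\sigma)\big).$$
For the empty prefix this equals $1$.

Let $\sigma$ have length $j-1<m$. Use the notation of Lemma 4 with $R=R_\sigma$ and $B_u=C_{\sigma u}$. For every nonempty $I$, monotonicity gives
$$\mu_I(I)=1-p\big(R\,|\,w(R\cup B_I)\big)\le1-p\big(R\,|\,w(R\cup C_\sigma)\big)=f_S(\sigma).$$
There are two cases.

- If $j\in S$, then $f_S(\sigma u)=\mu_{\{u\}}(u)$, so $\sum_u f_S(\sigma u)\le g^2f_S(\sigma)$.
- If $j\notin S$, then $f_S(\sigma u)=\mu_{N[u]}(u)$, so Lemma 4 gives $\sum_uf_S(\sigma u)\le(2g-1)f_S(\sigma)$.

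By induction on the length, $\sum_cf_S(c)\le g^{2k}(2g-1)^{m-k}\le n(2/g)^{m-k}$.

Each $S(c)$ is contained in some $S$ of size $k$. For this $S$, Lemma 6 gives $\{c\}\cup R_c\subseteq V(T(c))$. By (1) and monotonicity, $p(c|T(c))\le f_S(c)$. Summing over the $\binom mk$ sets $S$ proves the first bound.

That bound is at most $4^mg^kg^{-m}$. Under the further assumptions, $4^m\le n^{\varepsilon/2}$ and $g^k\le n^{\varepsilon/2}$, while $g^{-m}=n^{-1/2}$. $\square$

The WSC learners of [4] have no difficulty with these classes. For them, the likelihood of $w$ is, up to a factor depending only on $|w|$, the probability of obtaining $w$ in $|w|$ draws without replacement from $q(\cdot|c)$. Take a uniform prior and $q(t_c|c)=1-\delta$, and spread $\delta$ evenly on the rest of $c$, as in [4, Proposition 6].

If $t_c\in w$ and $c\models w$, this probability is at least $(1-\delta)2^{-|X|}$ under $c$. Every other $c'\in V(w)$ has $t_{c'}\notin w$, so under $c'$ it is at most $\delta$. For small $\delta$, one example therefore gives any confidence below $1$. The cost in Theorems 7 and 8 is due to the constraint on losing belief.

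## 5. Labelled Examples

Negative examples make $C_{g,m}$ trivial, since the absence of $x_c$ identifies $c$. We therefore use the tournament classes of Simon [12]. For a tournament $G$ on $[n]$, the class $C_G$ has a concept for each $c\in[n]$. It gives the point $x\in[n]$ label $1$ if $x=c$ or $x\to c$, and label $0$ otherwise. The teacher $c\mapsto\{(c,1)\}$ is non-clashing, so the concepts are distinct and $NCTD(C_G)=1$.

We use Janson's inequality [9, Theorem 2.14] in the following form. Consider independent coins, each with one designated outcome. Let each event $\mathcal E_\tau$ state that a certain nonempty set of coins all show their designated outcomes. Put $\lambda=\sum_\tau\Pr[\mathcal E_\tau]$. Let $\Delta$ be the sum of $\Pr[\mathcal E_\tau\cap\mathcal E_{\tau'}]$ over the ordered pairs that share a coin, including $\tau=\tau'$. Then the probability that no event occurs is at most $\exp(-\lambda^2/(2\Delta))$.

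**Theorem 9.** *Fix $\theta>\eta$. For a uniformly random tournament $G$ on $[n]$, with probability tending to $1$,*
$$MTD_{\eta,\theta}(C_G)\ge\frac{\log n}{10\log\log n}.$$

*Proof.* Put $g=\lceil2/(\theta-\eta)\rceil$, $h=g^2$, $\ell=\log n$, $k=\lfloor\ell/(10\log\ell)\rfloor$ and $\kappa=\ell^4$. Then $\kappa^k\le n^{0.4}$ and $2^{O(k)}=n^{o(1)}$. Implicit constants depend only on $h$, and $n$ is large. The tournament is given by one fair coin for each pair of points.

Let $1\le|M|\le h$ and $c\notin M$. Each point outside $M\cup\{c\}$ gets label $1$ from all of $M$ and label $0$ from $c$ with probability at least $2^{-h-1}$, independently of the other points. There are $O(n^{h+1})$ pairs $(M,c)$. So with probability tending to $1$, all such sets $M$ are closed. By Corollary 5, it remains to show that, with probability tending to $1$, every teacher of order at most $k$ contains $H_g$.

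Define a *pattern* to be a set $B\subseteq[n]$ of size $b\ge\sqrt n$, together with sets $P(c)$ of labelled examples for $c\in B$, such that:

1. all $P(c)$ have the same size $s\le k$;
2. these sets use only points outside $B$, and no point occurs among them with both labels;
3. every nonempty set $Z$ is contained in $P(c)$ for at most $\kappa^{-|Z|}b$ concepts $c\in B$.

This definition does not refer to $G$.

*Step 1: from a teacher to a pattern.* We claim that every teacher of order at most $k$ has a pattern such that, for distinct $c,c'\in B$,
$$c\to c'\ \text{ and }\ c'\models P(c)\quad\Longrightarrow\quad c'\models T(c).\tag{2}$$

Put $U(c)=T(c)\setminus\{(c,1)\}$. Colour the points independently and uniformly with $0$, $1$ and $*$. Keep $c$ if it has colour $*$ and, for every $(x,y)\in U(c)$, the point $x$ has colour $y$. Each concept is kept with probability at least $3^{-k-1}$. So for some colouring there is a set $A$ of at least $n3^{-k-1}/(k+1)$ kept concepts with the same value of $|U(c)|$.

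We pass to a spread subfamily, as in the sunflower bound of [1]. Let $Y$ be inclusion-maximal among the sets contained in $U(c)$ for at least $\kappa^{-|Y|}|A|$ concepts $c\in A$. The empty set qualifies, so $Y$ exists, and $|Y|\le k$. Put $B=\{c\in A:Y\subseteq U(c)\}$ and $P(c)=U(c)\setminus Y$.

Then $b\ge n^{0.6-o(1)}$. Conditions 1 and 2 hold by construction, and condition 3 holds by the maximality of $Y$. Every concept of $B$ is consistent with $Y$, and $T(c)\subseteq Y\cup P(c)\cup\{(c,1)\}$. This proves (2).

*Step 2: finding the grid in a fixed pattern.* Choose disjoint sets $B_u\subseteq B$, for $u\in H_g$, each of size $\lfloor b/h\rfloor\ge b/(2h)$. With $\rho=2h/\kappa$, a uniformly random $c\in B_u$ satisfies
$$\Pr[Z\subseteq P(c)]\le\rho^{|Z|}\quad\text{for every }Z.\tag{3}$$

For a tuple $\tau=(c_u)\in\prod_uB_u$, put $Q_u(\tau)=\bigcup_{v\ne u}P(c_v)$. Let $\mathcal E_\tau$ be the event that $c_u\to c_v$ for every arc $u\to v$, and $c_u\models Q_u(\tau)$ for every $u$. By condition 2, and because $H_g$ has no opposite arcs, these events never ask for opposite outcomes of a coin.

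Call $\tau$ *admissible* if its sets $P(c_u)$ are pairwise disjoint. By (3), all but a fraction $h^2k\rho=o(1)$ of the tuples are admissible. Each admissible event involves exactly $e+h(h-1)s$ coins, where $e$ is the number of arcs of $H_g$. We apply Janson's inequality to the admissible events.

Let $\tau=(c_u)$ and $\tau'=(c'_u)$ be independent uniform tuples, and let $J$ be the number of coins shared by their events. The admissible events are equally likely and at least half of the tuples are admissible. Hence
$$\Delta/\lambda^2\le4\,\mathbb E\big[2^J\mathbf 1_{J\ge1}\big].$$

If the tuples agree in no position, then $J=0$. They agree in two or more positions with probability $O(b^{-2})$, and we always have $2^J\le2^{h^2(k+1)}=n^{o(1)}$. If they agree only in position $u$, then
$$J=|Q_u(\tau)\cap Q_u(\tau')|\le J_u:=\sum_{v\ne u}|Q_u(\tau)\cap P(c'_v)|,$$
so $2^J\mathbf 1_{J\ge1}\le2(2^{J_u}-1)$. The variable $J_u$ is independent of the event $c_u=c'_u$, which has probability $O(1/b)$. For fixed $\tau$, (3) gives
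$$\mathbb E\,2^{J_u}=\prod_{v\ne u}\ \sum_{Z\subseteq Q_u(\tau)}\Pr[Z\subseteq P(c'_v)]\le(1+\rho)^{h^2k}=1+O(k/\kappa).$$

Since $b\ge\sqrt n$, we conclude that
$$\frac{\Delta}{\lambda^2}\le O\!\left(\frac{k}{\kappa b}\right)+\frac{n^{o(1)}}{b^2}=O\!\left(\frac1{\ell^3b}\right).$$
So the probability that no $\mathcal E_\tau$ occurs is $\exp(-\Omega(\ell^3b))$.

*Step 3: all patterns at once.* There are at most $n^b(2n+1)^{kb}=\exp(O(\ell^2b))$ patterns with $|B|=b$. Summing over $b\ge\sqrt n$, with probability tending to $1$ every pattern has a tuple whose event occurs. By (2), every teacher of order at most $k$ then contains $H_g$. $\square$

Finally, we show that confident monotone learners can be far more efficient than the learners with uniform likelihood of [4].

**Theorem 10.** *For every fixed $\theta<1$ there are arbitrarily large classes with $MTD_{0,\theta}=MTD^+_{0,\theta}=1$ and $PBTD^+\ge PBTD=\Omega(\log n/\log\log n)$.*

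*Proof.* We may assume $\theta>1/2$. Put $\delta=(1-\theta)/2$, let $m$ be large, and let $r=\lceil m/\delta\rceil$. For distinct $a,b\in\mathbb Z_r^m$, write $a\to b$ if $b_j=a_j+1$ at $j=\operatorname{lev}(a,b)$.

Both concepts and points are indexed by $\mathbb Z_r^m\times[4^m]$. Thus $n=(4r)^m$ and $m=\Theta(\log n/\log\log n)$. The concept $(b,z)$ gives the point $(a,y)$ label $1$ if the two pairs are equal, an independent fair random label if $a\to b$, and label $0$ otherwise. The teacher $T(c)=\{(c,1)\}$ is non-clashing, so the concepts are distinct.

*The learner.* Fix the labels. Choose $s\in\mathbb Z_r^m$ uniformly. Order the concepts $(a,y)$ lexicographically by $a-s$, with residues in $\{0,\dots,r-1\}$, and break ties by $y$. Let $\nu(c|w)$ be the probability that $c$ is the first concept of $V(w)$. Let $p(\cdot|w)$ be $(1-\delta)\nu(\cdot|w)$ plus $\delta$ times the uniform distribution on $V(w)$. Both parts are monotone.

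With probability at least $1-m/r\ge1-\delta$, no coordinate of $a-s$ equals $r-1$. In that case $c=(a,y)$ precedes every $(b,z)$ with $a\to b$, and so it is first in $V(T(c))$. Hence $p(c|T(c))\ge(1-\delta)^2\ge\theta>1/2$, and $T$ has confidence $\theta$. The same holds when witnesses are restricted to positive examples.

*The lower bound.* The last concept of a preference order must be the only concept consistent with its witness. So it suffices to find labels for which no concept is isolated by $m-1$ points.

Fix $c=(a,y)$ and a set $A$ of $m-1$ points, and condition on the labels given by $c$. Choose $j\in[m]$ different from $\operatorname{lev}(a,a')$ for all $(a',y')\in A$ with $a'\ne a$. Obtain $b$ from $a$ by adding $1$ in position $j$. Every $(a',y')\in A$ has $a'\ne b$, and there are two cases.

- If $a'\to b$, each concept $(b,z)$ labels this point by a fresh coin.
- Otherwise $a'\ne a$ and $\operatorname{lev}(a,a')<j$. Then $a'\to a$ fails as well, so $c$ and all the $(b,z)$ give this point label $0$.

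Each of the $4^m$ concepts $(b,z)$ therefore agrees with $c$ on $A$ with probability at least $2^{-m}$, independently. The probability that none does is at most $\exp(-2^m)$. There are at most $n^m=\exp(O(m^2\log m))$ pairs $(c,A)$, so suitable labels exist for large $m$. $\square$

## 6. Discussion

Ferri et al. argue that a learner should be allowed to revise its beliefs on consistent evidence. Our results measure how much revision is needed. To reach confidence $\theta$ at the non-clashing dimension on every class, it is necessary and sufficient to allow a consistent concept to lose a fraction $\theta$ of its posterior. The lower bounds hold for all witness joint distributions, whether or not they are factual or derived by WSC.

The lower bounds never use the condition $L(w)=c$. They also apply if we ask only for $p(c|T(c))\ge\theta$, provided $(1-\eta)\theta>\eta$, since the slack then guarantees posterior $(1-\eta)\theta$ on all consistent extensions. For monotone learners this covers every $\theta>0$.

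Two gaps remain. For labelled examples, we do not know whether the factor $\log\log n$ in Theorem 9 can be removed. For monotone learners taught with $NCTD^+$ examples, Proposition 1 gives a construction with confidence above $1/n$, while Theorem 8 shows that no more than $n^{-1/2+o(1)}$ can be guaranteed. We leave the exact exponent open.
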